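# A Short Proof of the UCB Bounds for Linear Programming with Unobserved Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the algorithm LPUC-UCB of Yang, Mannor and Xu, which solves a sequence of linear programs while learning their constraints from noisy feedback. We give a short proof of their main theorem: for bounded noise, a feedback function with slope bounded above and below, and a positive Slater margin, the regret and the constraint violation are $O(d\sqrt T\log T)$ with high probability. One elementary lemma about a rank-one update controls both the noise and the cumulated confidence widths. The constants are explicit, and two examples show that they must depend on the instance.

**Keywords:** Online Learning, Linear Programming, Upper Confidence Bounds

## 1. Introduction

This paper concerns linear programming with unobserved constraints (LPUC), in which a learner submits one solution per round and receives a noisy measurement of each constraint at that solution. For example, an operator may route traffic without knowing the link capacities, and learn about them only from the resulting delays. Yang et al. proposed two algorithms for this problem. Their main result (their Theorem 2) bounds the regret and the constraint violation of the optimistic algorithm, LPUC-UCB, by $O(d\sqrt T\log T)$ under the four assumptions of Section 2. We reprove this result. We do not treat their slower epsilon-decreasing algorithm.

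The version of their paper available to us contains no proofs. The shortest earlier route that we know is the standard analysis of optimism, which Gangrade et al. (2024) carry out for linear feedback and one-sided regret. It rests on two separate results from Abbasi-Yadkori et al. (2011): a regularized self-normalized inequality, proved by integrating a family of supermartingales against a Gaussian, and the elliptical potential lemma for truncated widths. To cover LPUC-UCB one must also remove the regularizer, invert an averaged Jacobian as in Filippi et al. (2010), and bound the sensitivity of the optimal value.

Our proof works with a single scalar per round, the *leverage* $h_t$ of the played point. In coordinates where the updated design matrix is the identity, the previous one has just one nontrivial eigenvalue, $1-h_t$. The growth of the determinant, the confidence width and the growth of the noise can all be read off from this. The sum $\sum_t h_t$ then bounds both the noise and the violation. No mixture, covering, regularizer, truncation or duality is needed. The only probabilistic tools are Hoeffding's lemma and Ville's inequality.

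The individual ideas have precedents. Lai and Wei (1982) and Dani et al. (2008) track the least-squares error round by round. Our inequality (6c) is the step behind the forecaster of Vovk (2001) and Azoury and Warmuth (2001). Closest to our treatment of the noise, Chen et al. (2026), following Rakhlin and Sridharan (2017), derive self-normalized bounds from an online regression bound and an exponential supermartingale. Using monotonicity of the feedback function is familiar from generalized linear bandits (Li et al., 2017), and mixing with a strictly feasible point is the argument of Robinson (1975). Our contribution is the short, complete proof assembled from these ideas, with its constants and examples.

**Notations:** We write $[u]_+=\max\{u,0\}$ and $\|\mathbf u\|_{\mathbf M}^2=\mathbf u^\top\mathbf M\mathbf u$. The vectors $\mathbf e_1,\dots,\mathbf e_d$ are the standard basis of $\mathbb R^d$, and $\mathbf e_{d+1}=\mathbf 0$. To each $\mathbf x\in\mathbb R^d$ we attach $\mathbf y=(\mathbf x^\top,-1)^\top$, and likewise $\mathbf y(t)$ to $\mathbf x(t)$.

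## 2. Problem Setting

In round $t=1,\dots,T$ the learner faces the program

$$\min\ \mathbf c^\top\mathbf x\quad\text{s.t.}\quad \mathbf a_i^\top\mathbf x\le b_i\ \ (i=1,\dots,m),\quad \mathbf x\in\mathcal S_t,\tag{1}$$

with optimal solution $\mathbf x^*(t)$. She knows $\mathbf c$ and the convex set $\mathcal S_t$. Of $\mathbf z_i=(\mathbf a_i^\top,b_i)^\top$ she knows only that it lies in an admissible set $\mathcal A_i$. She plays $\mathbf x(t)\in\mathcal S_t$ and observes

$$r_i(t)=f(\mathbf z_i^\top\mathbf y(t))+\xi_i(t),\qquad i=1,\dots,m,$$

where $f$ is known and non-decreasing, and $f(0)=0$. Let $\mathcal X=\bigcup_t\mathcal S_t$. The assumptions are those of Yang et al.

1. Each program (1) is feasible, and $[-B,B]^d\subseteq\mathcal S_t\subseteq\{\mathbf x:\|\mathbf x\|_2\le L\}$ with $B>0$.
2. The function $f$ is continuously differentiable and $l_f$-Lipschitz, and $f'(\mathbf z^\top\mathbf y)\ge c_f>0$ for all $\mathbf x\in\mathcal X$ and $\mathbf z\in\bigcup_i\mathcal A_i$.
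3. We have $|\xi_i(t)|\le R$ and $\mathbb E[\xi_i(t)\mid\mathcal F_t]=0$, where $\mathcal F_t$ is generated by $\mathbf x(1),\dots,\mathbf x(t)$ and $\boldsymbol\xi(1),\dots,\boldsymbol\xi(t-1)$.
4. For each $t$, the vector $(b_i)_i$ is interior to $\{(\mathbf a_i^\top\mathbf x)_i:\mathbf x\in\mathcal S_t\}+\mathbb R_+^m$.

By Assumption 4, there are a *Slater margin* $\gamma>0$ and points $\bar{\mathbf x}(t)\in\mathcal S_t$ such that $\mathbf a_i^\top\bar{\mathbf x}(t)\le b_i-\gamma$ for all $i$ and all $t\le T$. The two performance measures are

$$\mathrm{Regret}(T)=\sum_{t=1}^T|\mathbf c^\top\mathbf x(t)-\mathbf c^\top\mathbf x^*(t)|,\qquad \mathrm{Violation}(T)=\sum_{i=1}^m\sum_{t=1}^T[\mathbf a_i^\top\mathbf x(t)-b_i]_+ .$$

## 3. Algorithm

Define

$$\mathbf M_t=\sum_{k<t}\mathbf y(k)\mathbf y(k)^\top,\qquad g_t(\mathbf z)=\sum_{k<t}f(\mathbf z^\top\mathbf y(k))\,\mathbf y(k),\qquad \mathbf g_t^i=\sum_{k<t}r_i(k)\,\mathbf y(k).$$

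**Algorithm 1** (LPUC-UCB, Yang et al.) Play $\mathbf e_1,\dots,\mathbf e_{d+1}$. Then, for $t=d+2,\dots,T$:

1) For each $i$, compute
$$\mathbf z_i(t)\in\arg\min_{\mathbf z\in\mathcal A_i}\|g_t(\mathbf z)-\mathbf g_t^i\|_{\mathbf M_t^{-1}}.\tag{2}$$

2) Play a solution $\mathbf x(t)$ of
$$\min\ \mathbf c^\top\mathbf x\quad\text{s.t.}\quad f(\mathbf z_i(t)^\top\mathbf y)\le\theta(t)\|\mathbf y\|_{\mathbf M_t^{-1}}\ \ (i=1,\dots,m),\quad\mathbf x\in\mathcal S_t.\tag{3}$$

The algorithm presupposes that the minima are attained and that the opening moves are legal, i.e., $\mathbf e_t\in\mathcal S_t$ for $t\le d+1$. In particular $L\ge1$. Remark 5 covers sets too small for this opening. If (3) is infeasible, any point of $\mathcal S_t$ may be played.

## 4. Performance Guarantees

Set

$$G=\max_i\,(L\|\mathbf a_i\|_2+|b_i|),\qquad \sigma=\frac{l_fR}{c_f^2},\qquad T_1=\max\{L,\ (G/\sigma)^2\}.$$

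**Theorem 1** *Let Assumptions 1–4 hold, let $0<\delta<1$ and $T>d+1$, and run Algorithm 1 with*

$$\theta(t)=\frac{c_1l_fR}{c_f}\sqrt{d\,\ell(t)},\qquad \ell(t)=\log\frac{2m(L^2+1)t}{\delta dB}.\tag{4}$$

*If $c_1\ge4$ and $\max\{c_1,T\}\ge T_1$, then with probability at least $1-\delta$,*

$$\begin{aligned}\mathrm{Regret}(T)&\le2(d+1)L\|\mathbf c\|_2+\frac{14L}{\gamma}\cdot\frac{\theta(T)\|\mathbf c\|_2}{c_f}\sqrt{dT\log T},\\ \mathrm{Violation}(T)&\le(d+1)\sum_{i=1}^m(L\|\mathbf a_i\|_2+|b_i|)+\frac{7m\,\theta(T)}{c_f}\sqrt{dT\log T}.\end{aligned}\tag{5}$$

Taking $c_1=\max\{4,T_1\}$ and $c_2=14L/\gamma$ gives Theorem 2 of Yang et al. for every $T>d+1$, with $7$ in place of their $20$ and $1-\delta$ in place of their $1-2\delta$. Once $T\ge T_1$, the absolute constant $c_1=4$ suffices.

Yang et al. assert that $c_1$ and $c_2$ exist without saying what they depend on. Section 6 shows that, in a statement covering all horizons, $c_1$ must depend on the size of the constraints and $c_2$ on the margin.

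## 5. Proof

**Lemma 2** *Let $\mathbf M\succ0$, $\mathbf N=\mathbf M+\mathbf y\mathbf y^\top$ and $h=\mathbf y^\top\mathbf N^{-1}\mathbf y$. Then $0\le h<1$. For any vector $\mathbf s$ and scalar $\xi$, with $p=\mathbf y^\top\mathbf N^{-1}\mathbf s$,*

$$\det\mathbf M=(1-h)\det\mathbf N,\tag{6a}$$
$$\|\mathbf y\|_{\mathbf M^{-1}}^2=h/(1-h),\tag{6b}$$
$$\|\mathbf s+\xi\mathbf y\|_{\mathbf N^{-1}}^2\le\|\mathbf s\|_{\mathbf M^{-1}}^2+h\xi^2+2p\xi-p^2.\tag{6c}$$

**Proof** The claims are invariant under $(\mathbf M,\mathbf y,\mathbf s)\mapsto(\mathbf P\mathbf M\mathbf P,\mathbf P\mathbf y,\mathbf P\mathbf s)$ with $\mathbf P=\mathbf N^{-1/2}$, so we may assume $\mathbf N=\mathbf I$. Then $\mathbf M=\mathbf I-\mathbf y\mathbf y^\top$ has eigenvalue $1-h$ along $\mathbf y$ and $1$ on its orthogonal complement. This gives $h<1$, (6a), (6b) and $\mathbf M^{-1}\succeq\mathbf I+\mathbf y\mathbf y^\top$. Hence $\|\mathbf s\|_2^2\le\|\mathbf s\|_{\mathbf M^{-1}}^2-p^2$, and expanding $\|\mathbf s+\xi\mathbf y\|_2^2$ gives (6c). ∎

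We apply the lemma in each round $t\ge d+2$, with

$$h_t=\mathbf y(t)^\top\mathbf M_{t+1}^{-1}\mathbf y(t),\qquad H_t=\sum_{k=d+2}^th_k.$$

The opening gives $\mathbf M_{d+2}=\mathbf Y\mathbf Y^\top$, where the square matrix $\mathbf Y=[\mathbf y(1),\dots,\mathbf y(d+1)]$ has determinant $-1$. Since $h\le-\log(1-h)$, (6a) telescopes. The AM–GM inequality and $\operatorname{tr}\mathbf M_{t+1}\le(L^2+1)t$ then give

$$H_t\le\log\det\mathbf M_{t+1}\le2d\log\frac{(L^2+1)t}{d+1}.\tag{7}$$

As $B\le L$ and $t>d$, we have $\ell(t)\ge\log\frac{2m}{\delta}+\frac12\log\frac{(L^2+1)t}{d}\ge1$. Therefore

$$d+1+H_t+2\log(m/\delta)\le4d\,\ell(t).\tag{8}$$

**Lemma 3** *Let Assumptions 1–3 hold and let $c_1\ge4$. With probability at least $1-\delta$, for all $i$, all $d+2\le t\le T$ and all $\mathbf x\in\mathcal X$,*

$$|f(\mathbf z_i(t)^\top\mathbf y)-f(\mathbf z_i^\top\mathbf y)|\le\theta(t)\|\mathbf y\|_{\mathbf M_t^{-1}}.\tag{9}$$

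**Proof** Fix $i$. Put $\mathbf s_t=\mathbf g_t^i-g_t(\mathbf z_i)=\sum_{k<t}\xi_i(k)\mathbf y(k)$ and $p_t=\mathbf y(t)^\top\mathbf M_{t+1}^{-1}\mathbf s_t$. Because $\mathbf Y$ is invertible, $\|\mathbf s_{d+2}\|_{\mathbf M_{d+2}^{-1}}^2=\sum_{k\le d+1}\xi_i(k)^2$. Summing (6c) gives

$$\|\mathbf s_t\|_{\mathbf M_t^{-1}}^2\le R^2(d+1+H_t)+U_t,\qquad U_t=\sum_{k=d+2}^{t-1}\big(2p_k\xi_i(k)-p_k^2\big).$$

Each $p_k$ is $\mathcal F_k$-measurable, so Hoeffding's lemma gives $\mathbb E[e^{p_k\xi_i(k)/R^2}\mid\mathcal F_k]\le e^{p_k^2/(2R^2)}$. Thus $e^{U_t/(2R^2)}$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, the probability that it ever exceeds $m/\delta$ is at most $\delta/m$. Outside this event, (8) yields

$$\|\mathbf s_t\|_{\mathbf M_t^{-1}}\le2R\sqrt{d\,\ell(t)}\qquad\text{for all }d+2\le t\le T.$$

There is a vector $\boldsymbol\Delta$ such that, for every $\mathbf x\in\mathcal X$,

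$$f(\mathbf z_i(t)^\top\mathbf y)-f(\mathbf z_i^\top\mathbf y)=\lambda\,\boldsymbol\Delta^\top\mathbf y\quad\text{for some }\lambda=\lambda(\mathbf x)\in[c_f,l_f].\tag{10}$$

For convex $\mathcal A_i$ this is the mean value theorem with $\boldsymbol\Delta=\mathbf z_i(t)-\mathbf z_i$. Remark 4 proves it for arbitrary $\mathcal A_i$. Multiply (10) by $\boldsymbol\Delta^\top\mathbf y$ and sum over the past plays to get

$$c_f\|\boldsymbol\Delta\|_{\mathbf M_t}^2\le\boldsymbol\Delta^\top\big(g_t(\mathbf z_i(t))-g_t(\mathbf z_i)\big)\le2\|\boldsymbol\Delta\|_{\mathbf M_t}\|\mathbf s_t\|_{\mathbf M_t^{-1}}.$$

The last step uses the Cauchy–Schwarz and triangle inequalities, and the fact that $\mathbf z_i$ is a candidate in (2). Hence $l_f\|\boldsymbol\Delta\|_{\mathbf M_t}\le\theta(t)$, and (9) follows from (10) by Cauchy–Schwarz. A union bound over $i$ completes the proof. ∎

**Proof of Theorem 1** Assume (9) and fix $t\ge d+2$. Put $K=\theta(T)/c_f$ and $v_t=\max_i[\mathbf z_i^\top\mathbf y(t)]_+$, so that $v_t\le G$.

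*Regret.* By (9), $\mathbf x^*(t)$ is feasible for (3), so $\mathbf c^\top\mathbf x(t)\le\mathbf c^\top\mathbf x^*(t)$. With $\mu=v_t/(v_t+\gamma)$, the point $(1-\mu)\mathbf x(t)+\mu\bar{\mathbf x}(t)$ is feasible for (1). Hence

$$0\le\mathbf c^\top\mathbf x^*(t)-\mathbf c^\top\mathbf x(t)\le\mu\,\mathbf c^\top(\bar{\mathbf x}(t)-\mathbf x(t))\le2L\|\mathbf c\|_2\,v_t/\gamma.$$

Each opening round costs at most $2L\|\mathbf c\|_2$ in regret and $\sum_i(L\|\mathbf a_i\|_2+|b_i|)$ in violation. Each later round costs at most $mv_t$ in violation. Both bounds in (5) therefore follow from

$$V:=\sum_{t=d+2}^Tv_t\le7K\sqrt{dT\log T}.\tag{11}$$

*Violation.* If $v_t>0$, let $i$ attain the maximum. Along the segment from $\mathbf x^*(t)$ to $\mathbf x(t)$, the value $\mathbf z_i^\top\mathbf y$ covers $[0,v_t]$, so $f'\ge c_f$ on this interval. By (3), (9) and (6b),

$$c_fv_t\le f(v_t)\le2\theta(T)\sqrt{h_t/(1-h_t)}.$$

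Thus in every case $v_t=(1-h_t)v_t+h_tv_t\le2K\sqrt{h_t}+Gh_t$. By Cauchy–Schwarz,

$$V\le2K\sqrt{TH_T}+GH_T.\tag{12}$$

*Constants.* Note that $K=c_1\sigma\sqrt{d\,\ell(T)}$ and $G\le\sigma\sqrt{T_1}$. If $T\ge T_1$, then (8) gives $G\sqrt{H_T}\le\frac12K\sqrt T$, and (7) with $L\le T$ gives $H_T\le6d\log T$. So $V\le\frac52K\sqrt{6dT\log T}$. If $T<T_1$, then $c_1\ge T_1$, and $V\le GT\le\sigma T_1\sqrt T\le K\sqrt T$. In both cases (11) holds. ∎

**Remark 4** (Nonconvex admissible sets) We prove (10) in general. The set $\mathcal X$ is connected, so the ranges of $\mathbf z_i^\top\mathbf y$ and $\mathbf z_i(t)^\top\mathbf y$ over $\mathcal X$ are intervals, and $f'\ge c_f$ on each. If they meet, the mean value theorem applies as before. Otherwise, by symmetry, suppose the first has supremum $\alpha$ and the second has infimum $\beta\ge\alpha$. Every affine function of $\mathbf x$ is linear in $\mathbf y$, so we may define $\boldsymbol\Delta$ by

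$$\boldsymbol\Delta^\top\mathbf y=(\alpha-\mathbf z_i^\top\mathbf y)+\frac{f(\beta)-f(\alpha)}{c_f}+(\mathbf z_i(t)^\top\mathbf y-\beta).$$

The three terms are nonnegative. The increments of $f$ over $[\mathbf z_i^\top\mathbf y,\alpha]$, $[\alpha,\beta]$ and $[\beta,\mathbf z_i(t)^\top\mathbf y]$ lie between $c_f$ and $l_f$ times the respective terms. Adding them gives (10).

**Remark 5** (Small decision sets) If $B<1$, the opening $B\mathbf e_1,\dots,B\mathbf e_{d+1}$ is always legal and gives $\det\mathbf M_{d+2}=B^{2d}$. The bound on $H_t$ in (7) and the lower bound on $\ell(t)$ then hold with $(L^2+1)/B^2$ in place of $L^2+1$. So (8) is unchanged, and Theorem 1 holds with $T_1=\max\{(L+1)/B,\,(G/\sigma)^2\}$.

## 6. Examples

Both examples have $d=2$, $m=B=R=1$, $f(u)=u$ and $\mathcal A_1=\{\mathbf z_1\}$, so the estimates are exact. We use the inequality $\|\mathbf y\|_{\mathbf M^{-1}}\ge|y_j|/\sqrt{M_{jj}}$, which follows from Cauchy–Schwarz.

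**The constant $c_1$ must depend on the constraints.** Fix $T$ and any $c_1>0$. Let $\mathcal S_t$ be the convex hull of $[-1,1]^2$ and the vertex $(2^T,2^t)$, and let $L=2^{T+1}$. Minimize $-x_1$ subject to $2^{-T}\theta(4)\,x_1\le0$.

Since $(\mathbf M_t)_{22}\le4^t$, the vertex has $\|\mathbf y\|_{\mathbf M_t^{-1}}\ge1$. It is therefore feasible for (3) and is played in every round $t\ge4$, so $\mathrm{Violation}(T)\ge(T-3)\theta(4)$. But $\theta(T)\le\sqrt2\,\theta(4)$, so the violation bound in (5), even with $20$ in place of $7$, is at most $(6+40\sqrt{T\log T})\,\theta(4)$. For large $T$ the bound fails, whichever $c_1$ was chosen.

**The constant $c_2$ must depend on the margin.** Let $\mathcal S_t$ be the convex hull of $[-1,1]^2$, $(2+1/t,0)$ and $(2-1/t,-2)$. Minimize $x_2$ subject to $2-x_1\le0$. Assumptions 1–4 hold with $L=3$, and the margin in round $t$ is $1/t$.

Every point of $\mathcal S_t$ satisfies $x_1-x_2/t\le2+1/t$, so the optimal value of (1) is at least $-1$. Since $(\mathbf M_t)_{33}=t-1$, the point $(2-1/t,-2)$ is feasible for (3) as soon as $\theta(t)\sqrt t\ge1$. From then on, each round adds at least $1$ to the regret. Without a margin that is uniform in $t$, the regret can thus grow linearly.

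## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

K. S. Azoury and M. K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43(3):211–246, 2001.

F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.

V. Dani, T. P. Hayes, and S. M. Kakade. Stochastic linear optimization under bandit feedback. In *COLT*, 2008.

S. Filippi, O. Cappé, A. Garivier, and C. Szepesvári. Parametric bandits: The generalized linear case. In *NIPS*, 2010.

A. Gangrade, T. Chen, and V. Saligrama. Safe linear bandits over unknown polytopes. In *COLT*, 2024. arXiv:2209.13694.

T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10(1):154–166, 1982.

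L. Li, Y. Lu, and D. Zhou. Provably optimal algorithms for generalized linear contextual bandits. In *ICML*, 2017.

A. Rakhlin and K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. In *COLT*, 2017.

S. M. Robinson. An application of error bounds for convex programming in a linear space. *SIAM Journal on Control*, 13(2):271–273, 1975.

V. Vovk. Competitive on-line statistics. *International Statistical Review*, 69(2):213–248, 2001.

W. Yang, S. Mannor, and H. Xu. Online linear programming with unobserved constraints. Manuscript.
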